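# Many is typically enough: profitable Bertrand duopoly under random positive network effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study price competition for a homogeneous good when consumers care only about prices and about linear, positive network effects among groups. Soeiro and Pinto (2023) gave a condition under which two firms facing two equal groups both profit in a pure price equilibrium with locally continuous demand. We show that with many groups no condition is typically needed. Suppose the groups have equal size and their influences are drawn independently from a bounded, compactly supported density that is positive on an interval. Then the duopoly has such an equilibrium with probability tending to one. With two groups and influences uniform on $[0,1]$, the probability is at most $1/12$. For a fixed invertible interaction structure, with any number of firms and groups of any sizes, we also give a necessary and sufficient condition for such an equilibrium in which every group buys from every firm.

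## 1 Introduction

A firm that sells the same good as its rival is tempted to undercut it. Positive network effects make the temptation stronger, because each customer won attracts others. Soeiro and Pinto (2023) showed that these same effects can nevertheless sustain profits. With two groups of consumers, some interaction structures produce a demand that slopes down smoothly, with no product differentiation.

Are those structures exceptional? With two groups they are a minority. We show that with many groups of equal size and independent random influences, a profitable duopoly equilibrium is the rule.

### 1.1 Motivation

Firms post prices, and consumers then play a coordination game. That game usually has several equilibria, so demand is a selection among them. If the selection may jump at the posted prices, profits are easy to sustain: any firm that moves its price slightly can be made to lose all its customers.

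Hotelling (1929) asked instead that demand respond gradually to small price changes. We say *Hotelling equilibrium* for a pure price subgame-perfect equilibrium in which all firms profit and consumer choices are continuous near the equilibrium prices.

### 1.2 The two-group solution

Take two firms, two groups of unit size and an invertible matrix of influences $M$. Let $\kappa=M^{-1}\mathbf 1$. Theorem 2 of Soeiro and Pinto (2023) constructs a Hotelling equilibrium when

$$\kappa_1+\kappa_2\le -1/\lambda, \tag{1}$$

where $\lambda>0$ is an explicit function of $M$. They note that the bound is tight for that equilibrium. Their proof rests on a list of the nine classes of consumer equilibria.

### 1.3 Limitations and related work

For a duopoly with any number of groups, Soeiro and Pinto (2021) give sufficient conditions for a *local* equilibrium. Two issues remain. Large price cuts must be deterred. Moreover, the prices that solve the first-order conditions must be compatible with the choice of every group, and the number of these constraints grows with the number of groups.

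Banerji and Dutta (2009) study market segmentation on a graph of groups. Aoyagi (2018) studies a duopoly on a network of buyers with discriminatory prices. Here each firm posts a single price, and demand must be locally continuous.

### 1.4 A different approach

We replace the list of consumer equilibria by one number per group, the largest discount that the group can resist. This leads to three results.

- Theorem 1 describes all Hotelling outcomes of a generic duopoly, with any number of groups of any sizes.
- Theorem 2 turns (1) into a necessary and sufficient condition for any numbers of firms and groups. It concerns invertible structures and equilibria in which every group buys from every firm.
- Theorem 3, the main result, removes the condition for most large duopolies with equal groups and independent random influences.

We borrow several ideas. The local conditions for two firms are those of Soeiro and Pinto (2021). Deterring a deviation with the worst consumer equilibrium appears in Aoyagi (2018) and Soeiro and Pinto (2023). Our formula for that equilibrium adapts the cohesive sets of Morris (2000). The proof of Theorem 3 reveals one random constraint at a time, a method used for the perceptron by Talagrand (1999) and Perkins and Xu (2021).

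## 2 Main results

### 2.1 Groups and firms

There are $m\ge2$ firms with no costs and $n$ groups of consumers. Group $i$ is a continuum of mass $N_i>0$, and $N=\sum_iN_i$. Each firm $j$ posts a price $p^j\ge0$, and then each consumer buys from one firm. If $\sigma_i^j$ is the fraction of group $i$ buying from $j$, a member of group $i$ values firm $j$ at

$$v_i(j)=-p^j+\sum_k\alpha_{ik}\sigma_k^j .$$

The interaction structure $M=(\alpha_{ik})$ is nonnegative. Demand is $D^j=\sum_iN_i\sigma_i^j$ and profit is $p^jD^j$. When $m=2$ we call the firms $a$ and $b$.

Let $E(\mathbf p)$ be the set of consumer equilibria, that is, the profiles in which $\sigma_i^j>0$ only if $j$ maximizes $v_i$. It is nonempty, since everyone may buy from one cheapest firm. An *equilibrium* is a selection $\boldsymbol\sigma(\mathbf p)\in E(\mathbf p)$ together with prices $\mathbf p^*$ from which no firm gains by deviating. It is a *Hotelling equilibrium* if all profits are positive and the selection is continuous in a neighborhood of $\mathbf p^*$.

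For a set of groups $S$ whose principal submatrix $M_S$ is invertible, let

$$\kappa^S=M_S^{-1}\mathbf 1,\qquad K_S=\sum_{i\in S}N_i\kappa^S_i .$$

We extend $\kappa^S$ by zero outside $S$, set $K_\emptyset=0$, and drop $S$ when it contains all groups. A game is *generic* if every $M_S$ is invertible and the numbers $K_S$ are all distinct. These are polynomial conditions that some diagonal matrices satisfy, so they hold outside a null set.

A group *splits* if it buys from more than one firm. An outcome $(\mathbf p,\boldsymbol\sigma)$ with $\boldsymbol\sigma\in E(\mathbf p)$ has *type* $S\ne\emptyset$ if $M_S$ is invertible, each group in $S$ buys from every firm, and each other group strictly prefers one firm.

### 2.2 Results

For a set of groups $T$, let

$$h_i(T)=\sum_{k\in T}\alpha_{ik}-\sum_{k\notin T}\alpha_{ik}.$$

This is the advantage to group $i$ of joining $T$ rather than its complement, and it is nondecreasing in $T$. Define the *resistance* of group $i$, and the mass of groups that are no more resistant, by

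$$\lambda_i=\max_{T\ni i}\ \min_{k\in T}h_k(T),\qquad W_i=\sum_{k:\ \lambda_k\le\lambda_i}N_k .$$

Each $\lambda_i$ lies between the smallest and the largest row sum of $M$. Write $\hat p^j=\min_{l\ne j}p^l$ for the lowest rival price.

**Lemma 1.** *Let $d=\hat p^j-p^j$. The smallest demand of firm $j$ over $E(\mathbf p)$ is $\sum_{i:\ \lambda_i<d}N_i$.*

*Proof.* Take a consumer equilibrium, and let $T$ be the set of groups that do not buy entirely from $j$. Each $i\in T$ buys from some rival $l$, whose customers all belong to $T$. Hence

$$-\hat p^j+\sum_{k\in T}\alpha_{ik}\ \ge\ v_i(l)\ \ge\ v_i(j)\ \ge\ -p^j+\sum_{k\notin T}\alpha_{ik}.$$

So $h_i(T)\ge d$ for all $i\in T$, and therefore $\lambda_i\ge d$ for all $i\in T$. This gives the lower bound.

Now let $T=\{i:\lambda_i\ge d\}$. It is the union of all sets $T'$ with $h_k(T')\ge d$ for every $k\in T'$. By monotonicity, $h_i(T)\ge d$ for $i\in T$. Also $h_i(T)<d$ for $i\notin T$, since otherwise $T\cup\{i\}$ would be one of those sets. Send $T$ to one cheapest rival and everyone else to $j$. No consumer wants to switch between these two firms, and an empty firm offers no more than that rival. This equilibrium attains the bound. ∎

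**Theorem 1.** *An outcome of type $S$ is the outcome of a Hotelling equilibrium if, and only if,*

*(i) $K_S<0$;*

*(ii) $p^j=\dfrac{m\,D^j}{(m-1)|K_S|}$ for every firm $j$;*

*(iii) $p^jD^j\ge(\hat p^j-\lambda_i)W_i$ for every firm $j$ and group $i$.*

*If $m=2$ and the game is generic, the outcome of every Hotelling equilibrium has some type $S$.*

*Proof.* Change prices by a small vector $\Delta\mathbf p$, and consider a consumer equilibrium close to the given one. Groups outside $S$ do not move, and groups in $S$ stay indifferent. So $M_S\Delta\sigma_S^j-\Delta p^j\mathbf 1$ does not depend on $j$. Since $\sum_j\Delta\sigma^j=0$,

$$\Delta\sigma^j=\Big(\Delta p^j-\frac1m\sum_l\Delta p^l\Big)\kappa^S. \tag{2}$$

Conversely, (2) defines a consumer equilibrium for small $\Delta\mathbf p$. Along it, each firm's demand is affine in its own price, with slope $\frac{m-1}{m}K_S$.

$(\Rightarrow)$ A continuous selection follows (2) locally, so the first-order conditions give (i) and (ii). By Lemma 1, any price below $\hat p^j-\lambda_i$ brings firm $j$ a demand of at least $W_i$. This gives (iii).

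$(\Leftarrow)$ Use (2) on a small ball around $\mathbf p$. There, each profit is concave in the firm's own price by (i), and is maximized at $p^j$ by (ii). After a unilateral deviation that leaves the ball, select the deviator's worst consumer equilibrium. By Lemma 1, its profit is then zero or at most $(\hat p^j-\lambda_i)W_i$ for some $i$. By (iii) it does not gain. At all other prices select any consumer equilibrium.

For the last statement, take a Hotelling equilibrium of a generic duopoly, and let $\delta=p^a-p^b$. Once we fix the set $S$ of splitting groups and the choices of the others, indifference makes $\sigma^a$ an affine function of $\delta$ with slope $\kappa^S/2$. Call these finitely many functions *branches*.

On a small disc around $\mathbf p^*$, continuity allows only branches through the equilibrium outcome. Two such branches have different sets $S$, hence different slopes, and so they meet only at $\delta^*$. By connectedness, each of the half-discs $\delta>\delta^*$ and $\delta<\delta^*$ uses a single branch. Let $S_+$ and $S_-$ be their sets. The one-sided first-order conditions are

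$$K_{S_+}\le-2D^a/p^a\le K_{S_-},\qquad K_{S_-}\le-2D^b/p^b\le K_{S_+}.$$

Thus $K_{S_+}=K_{S_-}<0$, and $S_+=S_-=S\neq\emptyset$. Groups in $S$ split on both sides of $\delta^*$, hence also at $\delta^*$.

For $i\notin S$, the difference $v_i(a)-v_i(b)$ is affine in $\delta$, with slope $(M\kappa^S)_i-1$, and it does not change sign. If it vanished at $\delta^*$, that slope would be zero. Then $\kappa^{S\cup\{i\}}=\kappa^S$, contradicting genericity. So group $i$ has a strict preference. ∎

When all groups buy from all firms, the three conditions reduce to one inequality.

**Theorem 2.** *Let $M$ be invertible. There is a Hotelling equilibrium in which every group buys from every firm if, and only if,*

$$K\le-\frac{N}{m(m-1)}\,\max_i\frac{m-N/W_i}{\lambda_i}. \tag{3}$$

*In that equilibrium each firm charges $p^*=N/((m-1)|K|)$ and serves $1/m$ of each group. In particular, when $K<0$ it exists for every $m\ge2$ with $m\ge N/(|K|\min_i\lambda_i)$.*

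*Proof.* An invertible matrix has no zero row, so every $\lambda_i$ is positive. Some $W_i$ equals $N$, so the right side of (3) is negative.

If every group buys from every firm, indifference gives $\sigma^j=\frac1m\mathbf 1+(p^j-\bar p)\kappa$, where $\bar p$ is the average price. So $D^j=N/m+K(p^j-\bar p)$. Under (i), a more expensive firm sells less, while under (ii) it sells more. Hence (i) and (ii) hold exactly when $K<0$ and all prices equal $p^*$.

Condition (iii) then reads $p^*(W_i-N/m)\le\lambda_iW_i$ for all $i$, which rearranges to (3). The last statement follows from $m-N/W_i\le m-1$. ∎

**Remark 1.** For two firms and two unit groups, (3) becomes $\kappa_1+\kappa_2\le-1/\max_i\lambda_i$, where

$$\max_i\lambda_i=\max\Big\{\min_i(\alpha_{i1}+\alpha_{i2}),\ \alpha_{11}-\alpha_{12},\ \alpha_{22}-\alpha_{21}\Big\}.$$

Suppose $\kappa_1>0>K$. If $\det M>0$, the second row dominates the first and $\alpha_{22}-\alpha_{21}<\alpha_{12}-\alpha_{11}$, so the maximum is $\alpha_{11}+\alpha_{12}$. If $\det M<0$, the first row dominates and the maximum is $\max\{\alpha_{21}+\alpha_{22},\alpha_{11}-\alpha_{12}\}$. These are the values of $\lambda$ in (1). Thus Theorem 2 contains the theorem of Soeiro and Pinto.

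We now ask how often a Hotelling equilibrium exists. A *random duopoly* has $m=2$, has $n$ groups of unit size, and has independent influences $\alpha_{ik}$ with a common law that does not depend on $n$. We assume that this law has bounded support in $[0,\infty)$ and a bounded density that is positive on some open interval. Its mean is $\mu$.

**Proposition 1.** *A random duopoly with two groups has a Hotelling equilibrium with probability at most $1/3$. For the uniform law on $[0,1]$, the probability is at most $1/12$.*

*Proof.* The game is almost surely generic and $K_{\{i\}}>0$, so Theorem 1 requires

$$K=\frac{\alpha_{11}+\alpha_{22}-\alpha_{12}-\alpha_{21}}{\alpha_{11}\alpha_{22}-\alpha_{12}\alpha_{21}}<0 .$$

Order the entries as $x_1<x_2<x_3<x_4$. The numerator and denominator have the same sign unless the two diagonals are $\{x_1,x_4\}$ and $\{x_2,x_3\}$. That pairing has probability $1/3$, independently of the ordered values.

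For the uniform law, $x_1+x_4>x_2+x_3$ has probability $1/2$, because spacings are exchangeable. This event contains the event $x_1x_4>x_2x_3$. The latter has probability $1/4$, because $x_1/x_2$ is uniform and independent of $x_3/x_4$, whose mean is $3/4$. So $\mathbb P(K<0)=\frac13(\frac12-\frac14)=\frac1{12}$. ∎

**Theorem 3.** *Fix $0<\nu_1<\nu_2<2\mu$. With probability tending to one as $n\to\infty$, the random duopoly has a Hotelling equilibrium in which exactly two groups split, each demand is within $2$ of $n/2$, and both prices lie in $(\nu_1n,\nu_2n)$.*

*The constant $2\mu$ is sharp. For each $\varepsilon>0$, with probability tending to one, no equilibrium has both prices above $(2\mu+\varepsilon)n$.*

The proof is in the Appendix, but a rough count explains the result. There are about $n^2$ pairs of groups, and a fixed proportion of them have a suitable $K_S<0$. There are about $2^n/\sqrt n$ ways to divide the other groups evenly between the firms. The pair can be made indifferent at the required prices with probability about $1/n$. All other groups are content with probability about $2^{-n}$. The product is $\sqrt n$. The work lies in passing from a large expected number of equilibria to existence with high probability.

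## 3 Discussion

With two equal groups, Soeiro and Pinto (2023) show that one group must be *centripetal*, influencing itself more than the other group, and the other must be *centrifugal*. In Theorem 3 this pattern is needed only within one pair. That pair sets the slope of demand, and the remaining groups are loyal customers. The pair differs from one realization to the next, but with high probability some pair will do.

Theorem 2 shows that adding firms can also help. The equilibrium price falls with $m$, while the resistances do not depend on $m$. Eventually no discount that consumers cannot resist is worth offering.

A third firm has a further effect. The duopoly construction relies on pessimistic forecasts, in which a deep price cut loses customers. Say that an equilibrium obeys the *law of demand* if each firm's demand is nonincreasing in its own price on all of $[0,\infty)$, with rivals at their equilibrium prices.

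**Proposition 2.** *Take two unit groups and an invertible $M$ with $\kappa_1>0>K$. Consider Hotelling equilibria in which both groups buy from every firm.*

*(i) If $m=2$, none obeys the law of demand.*

*(ii) If $m\ge3$ and $\kappa_2\le-3\kappa_1$, there is one that does.*

*Proof.* (i) Suppose one does. Small discounts raise the demand of $a$ above $1$, so all discounts do. Take a discount $d$ with $1/|\kappa_2|<d<1/|K|=p^*/2$. By (2), the two groups cannot both split. Since demand exceeds $1$, either $a$ has the whole market, or one group $k$ buys entirely from $a$ and the other group $i$ splits.

In the second case $\alpha_{ii}(2\sigma_i^a-1)+\alpha_{ik}=-d$, so a larger discount of this kind gives a smaller demand. This case can therefore occur for at most one $d$ for each $i$. Any other $d$ in the interval earns $2(p^*-d)>p^*$, a contradiction.

(ii) Start from the symmetric outcome of Theorem 2, and follow (2) as long as all shares are nonnegative. For a unilateral discount this holds up to

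$$\bar d=\min\Big\{\frac1{(m-1)\kappa_1},\ \frac1{|\kappa_2|}\Big\}.$$

Beyond the range of (2), give the whole market to a cheapest firm. Demand is then nonincreasing. Within the range, profit is maximized at $p^*$. Deeper discounts do not pay if $2(p^*-\bar d)\le2p^*/m$, that is, if $m|K|\bar d\ge2$. This holds because $|K|\ge\frac23|\kappa_2|$ and $|K|\ge2\kappa_1$. ∎

### 3.1 Illustrative example (numeric)

Consider a family of structures from Soeiro and Pinto (2023),

$$M=\begin{pmatrix}\alpha&4\\1&0\end{pmatrix},\qquad \kappa_1=1,\quad\kappa_2=\frac{1-\alpha}4 .$$

For $\alpha=6$ we have $K=-1/4$, $\lambda_1=2$ and $\lambda_2=1$, so (1) fails. Condition (3) reads

$$\frac14\ge\max\Big\{\frac1m,\ \frac{2(m-2)}{m(m-1)}\Big\},$$

and it holds exactly when $m\ge7$. Seven firms each charge $4/3$ and earn $8/21$, while a deep discount guarantees at most $1/3$.

For $\alpha=13$ we have $\kappa_2=-3$. The equilibrium exists for every $m\ge2$, and it can be made to obey the law of demand exactly when $m\ge3$.

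## 4 Concluding remark

With two groups, positive network effects sustain a profitable duopoly with locally continuous demand only for particular interaction structures. With many equal groups and independent influences, they do so for nearly all structures.

Theorem 3 is an asymptotic existence result for two firms. Like the two-group theorem, it uses pessimistic forecasts after large deviations, and it does not say that consumers would learn to play the equilibrium. We do not know whether it extends to three or more firms.

## Appendix: Proof of Theorem 3

Throughout, $n$ is large. The positive constants $c,C$ depend only on the law and on $\nu_1,\nu_2$, and they may change from line to line. We write $\alpha_i$ for row $i$ of $M$, $\xi$ for an independent copy of a row, and $\varsigma^2$ for the variance of an entry.

We use four standard facts. In the first two, $Z_k=\sum_{i\le k}\pm(\xi_i-\mu)/(\varsigma\sqrt k)$, and the statements are uniform over the choice of signs.

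- **(F1)** The distribution function of $Z_k$ is within $C/\sqrt k$ of the standard normal one (Berry–Esseen; Feller, 1971, XVI.5).
- **(F2)** The density of $Z_k$ converges uniformly to the standard normal density (Feller, 1971, XV.5). A sign change only conjugates a characteristic function, so the proof there applies unchanged.
- **(F3)** For $p$ in a compact subset of $(0,1)$, $\mathbb P(\mathrm{Bin}(k,p)=i)\le Ck^{-1/2}e^{-c(i-kp)^2/k}$, by Stirling's formula.
- **(F4)** If $G$ is convex and $\ell$-Lipschitz in the Euclidean norm, then $\mathbb P(|G(\xi)-\mathbb EG(\xi)|>u)\le Ce^{-cu^2/\ell^2}$ (Talagrand, 1995).

### A.1 Proof

**The upper bound on prices.** By Hoeffding's inequality, with probability tending to one all row sums are $\mu n+O(n^{2/3})$. On that event

$$\lambda_i=\mu n+O(n^{2/3})\quad\text{for all } i. \tag{4}$$

Let $\bar\lambda=\max_i\lambda_i$. By Lemma 1, every equilibrium has $p^aD^a\ge n(p^b-\bar\lambda)$ and $p^bD^b\ge n(p^a-\bar\lambda)$. Adding these gives

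$$2n\bar\lambda\ge p^aD^b+p^bD^a\ge n\min\{p^a,p^b\}.$$

This proves the second statement of the theorem.

**Suitable pairs.** Take $\alpha$ in an open interval where the density is positive, and take $\nu\in(\nu_1,\nu_2)$. For small $e>0$ and $\eta=e^2/(\alpha-e+\nu)$, the matrix

$$\begin{pmatrix}\alpha+e+\eta&\alpha\\ \alpha&\alpha-e\end{pmatrix}$$

has entries in that interval, determinant $-\nu\eta$, and $K=-1/\nu$. Fix a small closed ball $\mathcal G$ around it, consisting of invertible matrices with $-1/K\in(\nu_1,\nu_2)$. For a pair $S$, the probability that $M_S\in\mathcal G$ is a positive constant.

**Candidates.** Put $z_i=2\sigma_i^a-1$ and $\delta=p^a-p^b$, so that $v_i(a)-v_i(b)=\alpha_i\cdot z-\delta$. Let

$$r=\lceil n^{7/8}\rceil,\qquad \mathcal B=\Big\{y\in\{-1,1\}^n:\ \sum_ky_k\in\{0,1\}\Big\}.$$

Then $|\mathcal B|\asymp2^n/\sqrt n$. A *candidate* is $x=(S,y)$, where $S\subset\{1,\dots,r\}$ has two elements and $y\in\mathcal B$. Let $\mathcal X$ be the set of candidates.

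A candidate is *admissible* if $M_S\in\mathcal G$ and there is a vector $z$, equal to $y$ outside $S$ and with $z_S\in[-\frac12,\frac12]^2$, such that

$$\alpha_i\cdot z=\delta\ \ \text{for } i\in S,\qquad\text{where }\ \delta=-\frac2{K_S}\sum_kz_k. \tag{5}$$

Write $H_i=\sum_{k\notin S}\alpha_{ik}y_k$ for $i\in S$. Then (5) says

$$H=-\Big(M_S+\frac2{K_S}\mathbf 1\mathbf 1^{\top}\Big)z_S-\frac2{K_S}\Big(\sum_{k\notin S}y_k\Big)\mathbf 1 .$$

The matrix in parentheses has determinant $3\det M_S$. So $(z,\delta)$ is unique and depends only on the two rows in $S$. Given $M_S\in\mathcal G$, admissibility means that $H$ lies in a uniformly bounded parallelogram of area $3|\det M_S|$. The two coordinates of $H$ are independent of each other and of $M_S$, and they have bounded means. By (F2),

$$\mathbb P(x\text{ is admissible})\asymp1/n .$$

For an inadmissible candidate set $z=y$ and $\delta=0$. In all cases $|\sum_kz_k|\le4$ and $|\delta|\le C$.

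Suppose that an admissible candidate also satisfies

$$y_i(\alpha_i\cdot z-\delta)>0\quad\text{for all } i\notin S. \tag{6}$$

The demands are $(n\pm\sum_kz_k)/2$, so the prices $p^j=2D^j/|K_S|$ differ by exactly $\delta$. We obtain an outcome of type $S$ that satisfies (i) and (ii) of Theorem 1. Both prices equal $n/|K_S|+O(1)$ and lie in $(\nu_1n,\nu_2n)$.

Both profits equal $n^2/(2|K_S|)+O(n)$. Under (4), the right side of (iii) is at most $n^2(1/|K_S|-\mu+o(1))^+$. Since $1/|K_S|<\nu_2<2\mu$, condition (iii) holds. It remains to show that, with probability tending to one, some admissible candidate satisfies (6).

**A martingale.** For a candidate $x$, let $\pi_i=\mathbb P_\xi\big(y_i(\xi\cdot z-\delta)>0\big)$. The entries are bounded, so

$$\xi\cdot z-\delta=\sum_k(\xi_k-\mu)y_k+O(1).$$

By (F1), $\pi_i=\frac12+y_i\zeta$, where $\zeta=O(n^{-1/2})$ does not depend on $i$. Since $y$ is balanced,

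$$\tfrac13\le\pi_i\le\tfrac23,\qquad\prod_{i=1}^n\pi_i\asymp2^{-n}. \tag{7}$$

Define

$$g^x=\frac{\mathbb 1\{x\text{ admissible}\}}{\mathbb P(x\text{ admissible})},\qquad f_i^x=\frac{\mathbb 1\{y_i(\alpha_i\cdot z-\delta)>0\}}{\pi_i},$$

and, for $r\le t\le n$,

$$F_t^x=g^x\prod_{i\le t,\ i\notin S}f_i^x,\qquad L_t=\frac1{|\mathcal X|}\sum_{x}F_t^x .$$

Then $L_t$ is a martingale of mean one for the filtration $\mathcal F_t$ generated by the first $t$ rows. Our goal is $\mathbb P(L_n>0)\to1$.

When $L_t>0$, write $\langle\cdot\rangle_t$ for the average over independent candidates $x,x'$, each drawn with probability proportional to $F_t$. Primes mark the objects attached to $x'$. For $r\le t<n$, put

$$s_k=y_ky_k',\quad q=\frac1n\sum_ks_k,\quad U=\sum_{k\le t}s_k,\quad V=\sum_{k>t}s_k,\quad \chi_t=\frac{U^2}t+\frac{V^2}{n-t}.$$

By Cauchy–Schwarz, $nq^2\le\chi_t$. Call the pair $(x,x')$ *close* if $|q|>q_0$ and *far* otherwise. Set

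$$B_t=L_t^2\langle\mathbb 1_{\rm close}\rangle_t,\qquad R_t=L_t^2\langle e^{\epsilon\chi_t}\mathbb 1_{\rm far}\rangle_t ,$$

with both equal to zero if $L_t=0$. The following claims are proved in A.2.

**Claim 1.** *For some constant $q_0\in(\frac12,1)$, $\ \sum_{t=r}^{n-1}\mathbb EB_t\le Cn^{-1/4}$.*

**Claim 2.** *For that $q_0$ and some constant $\epsilon>0$, $\ \mathbb ER_t\le C$ for all $r\le t<n$. Moreover, far pairs satisfy (11) below.*

**Claim 3.** *$L_r\to1$ in probability.*

**Claim 4.** *For some constant $c_0\in(0,1)$, whenever $L_t>0$,*

$$\mathbb P(L_{t+1}<c_0L_t\mid\mathcal F_t)\le C\big(\langle q^2\rangle_t+1/n\big)^2 .$$

**Stopping.** Let $\tau=r$ if $L_r<\frac12$. Otherwise let $\tau$ be the first $t\in(r,n]$ with $L_t<c_0L_{t-1}$ or $L_t<n^{-1/16}$, and let $\tau=\infty$ if there is none. We show that $\mathbb P(\tau\le n)\to0$. By Claim 3, $\mathbb P(\tau=r)\to0$.

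On $\{\tau>t\}$ we have two bounds. The first comes from $L_t\ge n^{-1/16}$ and the second from Jensen's inequality:

$$\langle\mathbb 1_{\rm close}\rangle_t\le n^{1/8}B_t, \tag{8}$$

$$\epsilon\langle\chi_t\mathbb 1_{\rm far}\rangle_t\le\log(1+R_t/L_t^2)\le\log(1+R_t)+2\log^+(1/L_t). \tag{9}$$

Hence, on that event,

$$\langle q^2\rangle_t\le \frac Cn\big(\log(1+R_t)+\log n\big)+\langle\mathbb 1_{\rm close}\rangle_t .$$

Insert this in Claim 4, use $\log^2(1+R_t)\le R_t$, and sum over $t$. By (8) and Claims 1 and 2,

$$\mathbb P(r<\tau\le n,\ L_\tau<c_0L_{\tau-1})\le C\frac{\log^2n}{n}+Cn^{-1/8}\to0 .$$

So a sudden drop is unlikely. It remains to exclude a gradual decline. Define

$$\Delta_t=\Big(\frac{L_{t+1}}{L_t}-1\Big)\mathbb 1\{\tau>t\},\qquad \Lambda_t=\sum_{u=r}^{t-1}\mathbb E\Delta_u^2 .$$

Choose $C_0$ so that $-\log X\le-(X-1)+C_0(X-1)^2$ for all $X\ge c_0$, and put

$$\ell_t=\log2+\Big|\sum_{u=r}^{t-1}\Delta_u\Big|+C_0\sum_{u=r}^{t-1}\Delta_u^2 .$$

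Then $\log^+(1/L_t)\le\ell_t$ on $\{\tau>t\}$. Also $\ell_n\ge\frac1{16}\log n$ on $\{r<\tau\le n,\ L_\tau\ge c_0L_{\tau-1}\}$. The $\Delta_u$ are martingale differences, so $\mathbb E\ell_t\le C(1+\Lambda_t)$. By Markov's inequality, it now suffices to prove $\Lambda_n\le C$.

**The total variance is bounded.** For a pair $(x,x')$, let $\beta$ and $\beta'$ be the signs of $\xi\cdot z-\delta$ and $\xi\cdot z'-\delta'$. Let $\rho$ be their covariance over $\xi$. Given the rows in $S\cup S'$, for any other row $i$,

$$\mathbb E f_i^xf_i^{x'}=1+\gamma_i,\qquad \gamma_i=\frac{s_i\rho}{4\pi_i\pi_i'}=s_i\rho+O(|\rho|n^{-1/2}). \tag{10}$$

For far pairs, Claim 2 gives

$$\rho=\phi+O(n^{-1/2}),\qquad \phi=\frac2\pi\arcsin q . \tag{11}$$

Since $L_{t+1}/L_t=\langle f^x_{t+1}\rangle_t$, we have $\mathbb E\Delta_t^2=\mathbb E[\langle\gamma_{t+1}\rangle_t\mathbb 1\{\tau>t\}]$.

Now permute the columns $t+1,\dots,n$ in the first $t$ rows, and permute the same coordinates of every $y$. This preserves the law of those rows, the weights up to time $t$, and the event $\{\tau>t\}$. So in the last expectation we may replace $\gamma_{t+1}$ by the average of $\gamma_i$ over $i>t$.

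That average is at most $C$ for every pair. For far pairs, by (10) and (11), it is at most

$$C\big(|q|+n^{-1/2}\big)\Big(\frac{|V|}{n-t}+n^{-1/2}\Big)\le\frac{C(1+\chi_t)}{\sqrt{n(n-t)}} .$$

Using (8), (9), Claim 2 and the bound on $\mathbb E\ell_t$, we get

$$\Lambda_{t+1}-\Lambda_t\le\frac{C(1+\Lambda_t)}{\sqrt{n(n-t)}}+Cn^{1/8}\,\mathbb EB_t .$$

We have $\sum_{t<n}(n(n-t))^{-1/2}\le2$, and the last terms sum to $o(1)$ by Claim 1. Iterating from $\Lambda_r=0$ gives $1+\Lambda_n\le e^{2C}(1+o(1))$. This proves the theorem. ∎

### A.2 Proof of the claims

Let $\overline{\mathbb E}$ denote expectation over $M$ and over two independent uniform candidates. Then $\mathbb E[L_t^2\langle\Psi\rangle_t]=\overline{\mathbb E}[F_t^xF_t^{x'}\Psi]$ for any function $\Psi$ of the pair. By (10),

$$\mathbb E F_t^xF_t^{x'}=\mathbb E[\Gamma P_t],$$

where

$$\Gamma=g^xg^{x'}\prod_{i\in S'\setminus S}f_i^x\prod_{i\in S\setminus S'}f_i^{x'},\qquad P_t=\prod_{i\le t,\ i\notin S\cup S'}(1+\gamma_i).$$

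We have $\Gamma\le Cn^2$, and $\Gamma=0$ unless both candidates are admissible. Admissibility confines a signed sum of each row in $S\cup S'$ to a bounded interval. By (F2),

$$\mathbb E\Gamma\le Cn^{|S\cap S'|/2}.$$

Therefore, for fixed $y,y'$, the pairs with $S\cap S'\ne\emptyset$ contribute

$$O(\sqrt n/r+n/r^2)=o(1) \tag{12}$$

to the average of $\mathbb E\Gamma$ over $S,S'$. The whole average is at most $C$.

**Proof of Claim 1.** Call $x,x'$ *twins* if $S=S'$ and $y'=\pm y$ outside $S$. Twins form a fraction at most $8/|\mathcal X|\le C\sqrt n\,2^{-n}r^{-2}$ of all pairs. By (7),

$$\mathbb E(F_t^x)^2\le Cn\,2^n(2/3)^{n-t}.$$

By Cauchy–Schwarz, twins contribute at most $Cn^{-1/4}(2/3)^{n-t}$ to $\mathbb EB_t$. This sums over $t$ to $Cn^{-1/4}$.

Now take admissible candidates that are not twins and have $|q|\ge\frac12$. Negating $(y',z',\delta')$ changes none of the factors $f_i^{x'}$ and keeps $|\sum_ky'_k|\le1$. So in bounding $P_t$ we may assume $q\ge\frac12$. Let $d\le n/4$ be the number of $k$ with $s_k=-1$. We first show that

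$$\theta:=\mathbb P_\xi(\beta\ne\beta')\ge c\sqrt{(d+1)/n}. \tag{13}$$

Let $J=\{k:s_k=-1\}\cup S\cup S'$ and $A=\sum_{k\notin J}(\xi_k-\mu)y_k$. Then

$$\xi\cdot z-\delta=A+G,\qquad \xi\cdot z'-\delta'=A+G',$$

where $G,G'$ depend only on $\xi_J$. They have bounded means and fourth moments at most $C(d+1)^2$. Since the candidates are not twins, and the splitting coordinates lie in $[-\frac12,\frac12]$,

$$\mathrm{Var}(G-G')=\varsigma^2|z-z'|^2\ge\varsigma^2\max\{\tfrac14,\,4(d-4)\}\ge c(d+1).$$

By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have both $|G-G'|\ge c\sqrt{d+1}$ and $|G|,|G'|\le C\sqrt n$. The sum $A$ is independent of $(G,G')$. By (F2), its density is at least $c/\sqrt n$ on $[-C\sqrt n,C\sqrt n]$. The signs differ whenever $-A$ lies strictly between $G$ and $G'$. This proves (13).

Next let $w_i=\mathbb P_\xi(\beta=y_i,\ \beta'=y_i')$, so that $1+\gamma_i=w_i/(\pi_i\pi_i')$. Always $w_i^2\le\pi_i\pi_i'$. If $s_i=1$, then $(\pi_i-w_i)+(\pi_i'-w_i)=\theta$, and so

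$$\pi_i\pi_i'\ge w_i^2+w_i\theta\ge w_i^2(1+\theta).$$

Thus $1+\gamma_i$ is at most $(\pi_i\pi_i')^{-1/2}$ when $s_i=-1$, and at most $((1+\theta)\pi_i\pi_i')^{-1/2}$ when $s_i=1$. Both bounds exceed $1$, so we may multiply them over all $i\le n$. By (7) and (13),

$$P_t\le C2^n(1+\theta)^{-3n/8}\le C2^ne^{-c\sqrt{(d+1)n}} .$$

The constants here do not depend on $q_0$. A uniform $y'$ differs from $y$ or from $-y$ in exactly $d$ places with probability at most $C\sqrt n\,2^{-n}\binom nd$. So close pairs that are not twins contribute to $\mathbb EB_t$ at most

$$Cn^{5/2}\sum_{d\le(1-q_0)n/2}\binom nd e^{-c\sqrt{(d+1)n}} .$$

Choose $q_0$ so near $1$ that $\log\binom nd\le d\log(en/d)\le\frac c2\sqrt{dn}$ for $d\ge1$ in this range. The contribution is then at most $Cn^{7/2}e^{-c\sqrt n/2}$, which remains negligible after summing over $t$. ∎

**Proof of Claim 2.** Take a far pair. Let $A_+$ and $A_-$ be the sums of $(\xi_k-\mu)y_k$ over $s_k=1$ and over $s_k=-1$. They are independent, and each has at least $cn$ terms. Up to bounded errors,

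$$\xi\cdot z-\delta=A_++A_-,\qquad \xi\cdot z'-\delta'=A_+-A_- .$$

So $\beta\beta'$ is the sign of $|A_+|-|A_-|$, unless that difference is $O(1)$. By (F1), we may replace $A_+$ and then $A_-$ by normal variables at a cost of $O(n^{-1/2})$. For normal variables the exceptional event has probability $O(n^{-1/2})$. Their sum and difference have correlation $q$, so the product of their signs has mean $\frac2\pi\arcsin q$. Since $\mathbb E\beta\,\mathbb E\beta'=O(1/n)$, this proves (11).

By strict convexity of $\arcsin$ on $[0,1]$, far pairs satisfy $|\phi|\le(1-c)|q|$. Bound each $\log(1+\gamma_i)$ by its tangent at $s_i\phi$, and use

$$\sum_{i\le t}\frac{s_i}{1+s_i\phi}=\frac{U-t\phi}{1-\phi^2}.$$

By (10) and (11), the linear terms total at most $C(1+|U-t\phi|/\sqrt n+\sqrt n|q|)\le C(1+\sqrt{\chi_t})$. The at most four omitted rows change only the constant. Hence

$$P_t\le Ce^{C\sqrt{\chi_t}}\prod_{i\le t}(1+s_i\phi).$$

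This bound depends only on $s$, so averaging $\mathbb E\Gamma$ over $S,S'$ costs a constant.

Given $s$, the requirement $y,y'\in\mathcal B$ fixes the sum of $y$ on each of $\{s_k=1\}$ and $\{s_k=-1\}$. This leaves at most $C2^n/n$ choices of $y$. So each $s$ with $|q|\le q_0$ has probability at most $C2^{-n}$.

Fix $U$ and $V$, which fixes $\phi$. The sum of $2^{-n}\prod_{i\le t}(1+s_i\phi)$ over the corresponding $s$ is a product of two binomial probabilities. By (F3) it is at most

$$\frac{Ce^{-c\tilde\chi}}{\sqrt{t(n-t)}},\qquad\text{where }\ \tilde\chi=\frac{(U-t\phi)^2}t+\frac{V^2}{n-t}.$$

Now $|(U-t\phi)+V|=|nq-t\phi|\ge cn|q|$, so $nq^2\le C\tilde\chi$. It follows that $\chi_t\le2\tilde\chi+2nq^2\le C\tilde\chi$. Thus, for some constant $c_1>0$,

$$\mathbb ER_t\le\frac C{\sqrt{t(n-t)}}\sum_{U,V\in\mathbb Z}\exp\big((\epsilon-c_1)\chi_t+C\sqrt{\chi_t}\big).$$

With $\epsilon=c_1/2$, each term is at most $Ce^{-c_1\chi_t/4}$. The sum then factors into two Gaussian sums and is $O(\sqrt{t(n-t)})$. ∎

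**Proof of Claim 3.** Since $\mathbb EL_r=1$, it suffices to show $\limsup\mathbb EL_r^2\le1$. Fix a number $\bar\chi$. By Claims 1 and 2, the pairs with $\chi_r>\bar\chi$ contribute at most $o(1)+Ce^{-\epsilon\bar\chi}$.

If $\chi_r\le\bar\chi$, the pair is far, $\rho=O(n^{-1/2})$ and $U=O(\sqrt r)$. By (10),

$$P_r\le\exp\big(\rho U+O(|\rho|)+O(r|\rho|n^{-1/2})\big)=1+o(1).$$

By (12), we may assume that $S$ and $S'$ are disjoint. We show that then $\mathbb E\Gamma\le1+o(1)$, uniformly. Letting $\bar\chi\to\infty$ will finish the proof.

For $i\in S$, put $\tilde H_i=\sum_{k\notin S}\alpha_{ik}y_k'$. Then

$$f_i^{x'}\le\bar f_i:=(2+o(1))\,\mathbb 1\{y_i'\tilde H_i>-C\},$$

and $\bar f_i$ depends only on row $i$. Define $\bar f_i$ symmetrically for $i\in S'$. By independence of the rows,

$$\mathbb E\Gamma\le\mathbb E\Big[g^x\prod_{i\in S}\bar f_i\Big]\ \mathbb E\Big[g^{x'}\prod_{i\in S'}\bar f_i\Big].$$

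The weight $g^x$ is a function of $M_S$ and $H$, and it vanishes unless $|H|\le C$. Sort the terms of $H_i$ by the sign of $s_k$. This gives $H_i=Y_++Y_-$ and $\tilde H_i=Y_+-Y_-$, where $Y_\pm$ are independent signed sums with bounded means and $(\frac12+o(1))n$ terms each.

By (F2) and Scheffé's lemma, the conditional law of $Y_+/\sqrt n$ given $H_i=h$ converges to a nondegenerate centered normal law, uniformly for $|h|\le C$. Since $\tilde H_i=2Y_+-h$, we get $\mathbb E[\bar f_i\mid H_i=h]=1+o(1)$. Given $M_S$ and $H$, the two variables $\bar f_i$, $i\in S$, are independent. So the first factor above is $1+o(1)$, and likewise the second. ∎

**Proof of Claim 4.** Condition on $\mathcal F_t$, and write $\xi$ for row $t+1$. Let $u_x=y_{t+1}(\xi\cdot z-\delta)/\sqrt n$. Since $u^+-(u-1)^+\le\mathbb 1\{u>0\}$,

$$\frac{L_{t+1}}{L_t}\ge G_0(\xi)-G_1(\xi),\qquad\text{where }\ G_k(\xi)=\langle(u_x-k)^+\rangle_t .$$

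By (F1), the right side has mean at least $\langle\mathbb P_\xi(u_x\ge1)\rangle_t\ge2c_0$, for some constant $c_0>0$.

Both $G_0$ and $G_1$ are convex. Put $\omega=\langle(z\cdot z'/n)^2\rangle_t$, which is the squared Frobenius norm of $\langle zz^\top\rangle_t/n$. For any vector $e$,

$$|G_k(\xi+e)-G_k(\xi)|\le\big\langle(e\cdot z)^2/n\big\rangle_t^{1/2}\le\omega^{1/4}|e| .$$

Applying (F4) to each function gives

$$\mathbb P(G_0-G_1<c_0)\le Ce^{-c/\sqrt\omega}\le C\omega^2 .$$

Finally $|z\cdot z'-nq|\le8$, so $\omega\le C(\langle q^2\rangle_t+1/n)$. ∎
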